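# Distributed Primal-Dual Optimization with Optimal Logarithmic Dependence on the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

The communication bounds of distributed primal-dual algorithms grow as a power of the condition number $\kappa$. For Lipschitz losses such as the smoothed hinge, however, the vectors that the machines exchange stay bounded as $\kappa$ grows. We ask how many rounds it then takes to satisfy the saddle point equations, and show that ill-conditioning costs exactly one logarithm. If the local messages lie within $G$ of their mean, then $O((G/\epsilon)\log\kappa)$ rounds suffice to reach residual $\epsilon$, for all smooth convex losses and all strongly convex regularizers. The algorithm shrinks its step size and its multipliers by the same factor in every round. We prove a matching lower bound for $\kappa\ge(G/\epsilon)^3$ in the model of Arjevani and Shamir. The analysis also gives linear convergence when the optimal messages are stable under perturbation, and it extends to non-smooth losses and general convex-concave problems.

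## 1 INTRODUCTION

We study regularized empirical risk minimization,

$$\min_{x\in\mathbb R^d}\ \mathcal P(x)=\frac1n\sum_{i=1}^n\phi_i(a_i^\top x)+g(x),\tag{1}$$

where the losses $\phi_i:\mathbb R\to\mathbb R$ are convex and $g$ is $\lambda$-strongly convex. The data are partitioned into sets $\mathcal P_1,\dots,\mathcal P_K$ held by $K$ machines, all of which know $g$. Write

$$f_k(x)=\frac Kn\sum_{i\in\mathcal P_k}\phi_i(a_i^\top x),\qquad f=\frac1K\sum_{k=1}^K f_k .$$

If every $f_k$ is $L$-smooth, the condition number is $\kappa=L/\lambda$. For a balanced partition, $(1/\gamma)$-smooth losses and $\|a_i\|\le R$, one may take $L=R^2/\gamma$.

### 1.1 COMMUNICATION AND ILL-CONDITIONING

Yu, Liu and Pan (2017) solve the saddle point form of (1) with an algorithm called DiSPA. Each machine solves a local saddle point problem that contains $g$ and a proximal term with a fixed step size $\tau$. It then sends the message $A_{[k]}y_{[k]}=\sum_{i\in\mathcal P_k}y_ia_i$, where the $y_i$ are dual variables. Their bound is $\tilde O(\kappa\log(1/\epsilon))$ rounds, or $\tilde O(\sqrt\kappa\log(1/\epsilon))$ after acceleration. They compare the latter with the lower bound of Arjevani and Shamir (2015).

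That lower bound is proved with quadratics. The experiments of Yu et al. instead use the smoothed hinge loss, with $\lambda$ as small as $10^{-8}$. For this loss $|y_i|\le1$, so the messages stay in a fixed bounded set while $\kappa$ grows. This raises a question.

*If the messages can move only a bounded distance, how does the number of rounds needed to satisfy the saddle point equations depend on $\kappa$?*

### 1.2 OUR APPROACH

We keep $g$ in the local subproblems, as DiSPA does, but let $\tau$ decrease geometrically. We damp the multipliers by the same factor as $\tau$. With this choice the errors made at different scales telescope. Accuracy is measured by the *residual*, the norm of a subgradient of $\mathcal P$.

1. Halving a residual $r$ takes $O((1+\omega(r)/r)\log\kappa)$ rounds. Here $\omega(r)$ measures how far the optimal messages move under linear perturbations of size $r$ (Theorem 1).
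2. If the messages lie within $G$ of their mean, residual $\epsilon$ takes $O((G/\epsilon)\log\kappa)$ rounds (Corollary 1). For smoothed hinge and logistic losses this requires no similarity between the machines.
3. This bound is optimal, including the logarithm, when $G\ge40\epsilon$ and $\kappa\ge(G/\epsilon)^3$ (Theorem 2).

### 1.3 OTHER RELATED WORK

If the local Hessians differ by at most $\delta$, then $\tilde O(1+\sqrt{\delta/\lambda})$ rounds suffice (Jiang et al., 2024). Bounded messages do not prevent $\delta$ from being of order $L$. Bounded gradient dissimilarity is a standard assumption in federated learning, but the resulting bounds are polynomial in $L$ (Karimireddy et al., 2020; Woodworth et al., 2020). Under interpolation, Novoselov et al. (2026) use local Moreau envelopes to lower the effective smoothness. We do not assume interpolation.

The closest idea is recursive regularization (Allen-Zhu, 2018). Foster et al. (2019) use it to make gradients small with a *sample* complexity polylogarithmic in the smoothness. Combined with Moreau smoothing, it should offer another route to round bounds polylogarithmic in $\kappa$, although summing the errors of its stages loses further logarithms. We know of no earlier statement of either side of the $\Theta((G/\epsilon)\log\kappa)$ bound.

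Our algorithm is assembled from known parts. Without shrinking, it is progressive hedging (Rockafellar and Wets, 1991), or consensus ADMM (Boyd et al., 2011). Its initial correction is that of DANE (Shamir et al., 2014). Varying the step size across scales goes back to Peaceman and Rachford (1955) for commuting linear operators. Damped multipliers appear in Hajinezhad and Hong (2019). Lemma 1 extends the monotonicity of the ADMM residual (He and Yuan, 2015).

## 2 PRELIMINARIES

Conjugating the losses turns (1) into

$$\min_x\max_y\ \frac1n\sum_{i=1}^n\big(y_i\langle a_i,x\rangle-\phi_i^*(y_i)\big)+g(x).$$

For differentiable losses, the saddle point equations are $y_i=\phi_i'(a_i^\top x)$ and $0\in\frac1n\sum_iy_ia_i+\partial g(x)$. When the first holds, the right side of the second equals $\partial\mathcal P(x)$. We call $(x,p)$ a *certified pair* if $p\in\partial\mathcal P(x)$, and we call $\|p\|$ its residual. Strong convexity gives $\mathcal P(x)-\min\mathcal P\le\|p\|^2/(2\lambda)$.

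For this choice of $y$, the rescaled message $\frac KnA_{[k]}y_{[k]}$ is $\nabla f_k(x)$. Define the centered messages

$$h_k(x)=\nabla f_k(x)-\nabla f(x),\qquad h=(h_1,\dots,h_K).$$

On $K$-tuples of vectors we use the inner product $\langle u,v\rangle=\frac1K\sum_k\langle u_k,v_k\rangle$. A single vector is identified with the constant tuple. Tuples with mean zero are then orthogonal to single vectors.

Let $x[p]$ be the minimizer of $\mathcal P(x)-\langle p,x\rangle$, so that $(x,p)$ is certified exactly when $x=x[p]$. The *message modulus* is

$$\omega(r)=\sup\big\{\|h(x[p])-h(x[p'])\|:\ \|p\|,\|p'\|\le r\big\}.$$

## 3 DISTRIBUTED SWEEP FRAMEWORK

A *sweep* maps a certified pair $(x_0,p_0)$ to a new one. It has parameters $N\ge2$, $\tau_1>0$ and $T$, and uses

$$\theta=1-1/N,\qquad\tau_t=\theta^{t-1}\tau_1 .$$

### 3.1 LOCAL SUBPROBLEMS

Machine $k$ stores the correction $c_k=h_k(x_0)$ and a multiplier $u_{t,k}$, initially zero. In round $t$ it computes the primal solution $z_{t,k}$ of

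$$\min_x\max_{y_{[k]}}\ \frac Kn\sum_{i\in\mathcal P_k}\big(y_i\langle a_i,x\rangle-\phi_i^*(y_i)\big)+g(x)-\langle c_k+\theta u_{t-1,k},x\rangle+\frac{\|x-x_{t-1}\|^2}{2\tau_t}.\tag{2}$$

Compared with the subproblem of DiSPA, the local data have weight $K$, the linear term is damped, and there is no dual proximal term. We count only communication, and assume that (2) is solved exactly.

### 3.2 CENTRAL PROBLEM

During the sweep, the central node averages the $z_{t,k}$ to obtain $x_t$, and records $e_t=(x_{t-1}-x_t)/\tau_t$. At the end it computes

$$\begin{aligned}x^+&=\arg\min_x\ \langle\nabla f(x_T)-e_T,x\rangle+g(x)+\tfrac L2\|x-x_T\|^2,\\ p^+&=e_T+L(x_T-x^+)+\nabla f(x^+)-\nabla f(x_T).\end{aligned}\tag{3}$$

The optimality condition for $x^+$ says that $(x^+,p^+)$ is certified.

### 3.3 OVERALL ALGORITHM DESCRIPTION

> **Algorithm 1** Sweep$(x_0,p_0,N,\tau_1,T)$
>
> 1. Each machine sets $c_k=h_k(x_0)$ and $u_{0,k}=0$.
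> 2. For $t=1,\dots,T$:
>    - Each machine solves (2) and sends $z_{t,k}$.
>    - The central node broadcasts $x_t=\frac1K\sum_kz_{t,k}$.
>    - Each machine sets $u_{t,k}=\theta u_{t-1,k}+(x_t-z_{t,k})/\tau_t$.
> 3. Output $(x^+,p^+)$ from (3).

A sweep takes $T+O(1)$ rounds, with $O(1)$ vectors per machine in each round.

The full method starts from $x_0=\arg\min(f_1+g)$ and $p_0=-h_1(x_0)$, which form a certified pair. Fix $r_0\ge\|p_0\|$ and put $r_i=2^{-i}r_0$. Stage $i$ starts from a pair with residual at most $r_i$. It runs sweeps from that pair with $N=2,4,8,\dots$ and

$$\tau_1=3/\lambda,\qquad T=1+\lceil N\ln(3600N\kappa^2)\rceil,\tag{4}$$

until one returns a residual at most $r_{i+1}$. The method does not need to know $\omega$.

## 4 CONVERGENCE ANALYSIS

We use two assumptions. Proofs are given in the Appendix.

**Assumption 1.** *Each $f_k$ is convex and $L$-smooth, with $L\ge\lambda$.*

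**Assumption 2.** *The function $g$ is proper, closed and $\lambda$-strongly convex.*

The first lemma is the reason for shrinking the step size and the multipliers at the same rate.

**Lemma 1.** *Let $\alpha=(1-\theta)^2/\theta$ and $W_t^2=\|e_t\|^2+\|u_t-u_{t-1}\|^2$. Then $W_1\le\|p_0\|/(1+\lambda\tau_1)$, and for every $t\ge1$,*

$$W_{t+1}^2-\alpha\|u_{t+1}\|^2\le W_t^2-\alpha\|u_t\|^2,\qquad W_{t+1}\le W_t+\alpha\|u_t\|.$$

Thus $e_t$ stays small as long as the multipliers stay bounded, however many scales the sweep crosses. The next lemma uses the messages to bound the multipliers.

**Lemma 2.** *Let $r>0$. Suppose that $\|p_0\|\le(1+\lambda\tau_1)r/4$, and that $\|h(x[p])-h(x_0)\|\le\Omega$ whenever $\|p\|\le r$. If $N\ge\max\{2,40\,\Omega/r\}$, then for every $t\ge2$,*

$$\|e_t\|\le\frac{2r}5,\qquad\|x_t-x[e_t]\|^2\le\frac{N\tau_tr^2}{5\lambda}.$$

Each iterate is therefore exponentially close to the exact solution of a slightly perturbed problem. The central problem converts this into a residual bound.

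**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. If $\|p_0\|\le r$ and $N\ge\max\{2,40\,\omega(r)/r\}$, then a sweep with parameters (4) returns $\|p^+\|\le r/2$. For $\epsilon<r_0$, the full method reaches residual $\epsilon$ in*

$$O\Big(\log(2\kappa)\sum_{i:\,r_i>\epsilon}\Big(1+\frac{\omega(r_i)}{r_i}\Big)\Big)$$

*rounds. Moreover, $\omega(r)\le\sqrt\kappa\,r$ always holds.*

By the last statement, the method is always within a factor $O(\log2\kappa)$ of the accelerated rate. For bounded messages it can be much faster.

**Corollary 1.** *If also $\|h_k(x)\|\le G$ for all $k$ and $x$, then residual $\epsilon<G$ is reached in $O((G/\epsilon)\log2\kappa)$ rounds. For a balanced partition, $L_\phi$-Lipschitz losses and $\|a_i\|\le R$, this holds with $G=2RL_\phi$.*

The gain in Corollary 1 concerns the residual. For an objective gap $\Delta$, it gives $\tilde O(G/\sqrt{\lambda\Delta})$ rounds, which is the rate Arjevani and Shamir anticipated from Moreau smoothing. Deducing a residual bound from that rate would require $\Delta\approx\epsilon^2/L$, and hence $\sqrt\kappa\,G/\epsilon$ rounds. The next corollary, with $G=0$, gives a gain for the objective gap as well.

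**Corollary 2.** *Under Assumptions 1 and 2, suppose that some fixed tuple $h^\circ$ satisfies*

$$\|h(x[p])-h^\circ\|\le G+B\|p\|\quad\text{for all }p.\tag{5}$$

*Then residual $\epsilon<r_0$ is reached in*

$$O\Big(\Big(\frac G\epsilon+(1+B)\log\frac{2r_0}\epsilon\Big)\log2\kappa\Big)$$

*rounds. Condition (5) holds with $G=0$ and $B=\sqrt K$ if $g=\frac\lambda2\|x\|^2$, the losses are $C^2$, and each $\nabla^2f_k(x)$ commutes with $\nabla^2f(x)$ at every $x$.*

The $(G,B)$-dissimilarity assumption of Karimireddy et al. (2020) implies (5) with $h^\circ=0$. The commutation condition covers both identical and mutually orthogonal data blocks, and it allows the eigenvectors to vary with $x$.

## 5 EXTENSIONS

### 5.1 NON-SMOOTH OR NON-STRONGLY CONVEX FUNCTIONS

Lemmas 1 and 2 do not use smoothness. For losses such as the hinge, we omit the central problem and let one sweep continue.

**Corollary 3.** *Let $0<\epsilon<G$. Suppose that $\|s_k-\frac1K\sum_ls_l\|\le G$ for all $x$, all $k$ and all choices $s_l\in\partial f_l(x)$.*

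*(a) Under Assumption 2 alone, a sweep started at $\arg\min(f_1+g)$ with $N=80G/\epsilon$ and $\tau_1=4G/(\lambda\epsilon)$ satisfies, for $t\ge2$,*

$$\|e_t\|\le\epsilon,\qquad\|x_t-x[e_t]\|\le\frac{8G}\lambda\exp\Big(-\frac{(t-1)\epsilon}{160G}\Big).$$

*(b) Suppose that the $f_k$ are $L$-smooth, $g$ is only proper, closed and convex, and $\mathcal P$ has a minimizer of norm at most $D$. Then residual $\epsilon$ is reached in $O((G/\epsilon)\log(2+LD/\epsilon))$ rounds.*

### 5.2 GENERAL SADDLE POINT PROBLEMS

Consider the inclusion $0\in\frac1K\sum_k\Phi_k(x)+\mathcal G(x)$. Assume that each $\Phi_k$ is monotone and $L$-Lipschitz, and that $\mathcal G$ is maximal and $\lambda$-strongly monotone. This covers averages of smooth convex-concave functions with a common strongly convex-concave regularizer. Their worst-case round complexity is linear in $\kappa$ (Beznosikov et al., 2021).

Replace $\nabla f_k$ by $\Phi_k$ and $\partial g$ by $\mathcal G$, and read each minimization as its optimality condition.

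**Corollary 4.** *The round bounds of Theorem 1 and Corollaries 1 and 2 hold in this setting, under the same conditions on $h$.*

## 6 LOWER BOUND

We use the model of Arjevani and Shamir (2015, Assumption 1), with local objectives $\mathcal F_k=f_k+g$. Each machine keeps a set of vectors, initially $\{0\}$. Between rounds, machine $k$ may successively add finitely many points $x$ satisfying

$$\nu_1x+\nu_2\nabla\mathcal F_k(x)\in\operatorname{span}\big\{x',\ \nabla\mathcal F_k(x'),\ (\nabla^2\mathcal F_k(x')+\Lambda)^{\pm1}x''\big\}.$$

Here $\nu_1,\nu_2\ge0$ are not both zero, $x'$ and $x''$ range over its set, and $\Lambda$ is diagonal. Only Hessians and inverses that exist are used. A round merges all the sets, and the output lies in the span of one machine's set.

The model permits exact local solves and any number of vectors per round. It contains our method when $g=\frac\lambda2\|x\|^2$. It does not cover protocols that transmit raw data.

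**Theorem 2.** *Let $K$ be even, $G\ge40\epsilon$ and $\kappa=L/\lambda\ge(G/\epsilon)^2$. There is an instance of (1) with Huber losses and $g=\frac\lambda2\|x\|^2$ that satisfies Assumption 1 and $\|h_k(x)\|\le G$ for all $k,x$. On this instance, every algorithm in the model needs at least*

$$\Big\lfloor\frac G{40\epsilon}\ln\frac{\kappa\epsilon^2}{G^2}\Big\rfloor$$

*rounds to output a point with $\|\nabla\mathcal P(x)\|\le\epsilon$. In addition, $p\mapsto h(x[p])$ is $G/(10\epsilon)$-Lipschitz on this instance.*

For $\kappa\ge(G/\epsilon)^3$ the logarithm is at least $\frac13\ln\kappa$. Corollary 1 is then optimal up to an absolute constant, as a function of $G$, $\epsilon$ and $\kappa$. The last statement shows that $\log\kappa$ is also unavoidable when (5) holds with no constant term.

The instance is an odd-even chain like that of Arjevani and Shamir, with two changes. Its solution decays geometrically along the chain. Its losses also saturate, so that an exponentially small error still produces a message of full size.

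## 7 CONCLUSION

When the messages are bounded, the number of rounds needed to satisfy the saddle point equations of an ill-conditioned problem is $\Theta((G/\epsilon)\log\kappa)$. Shrinking the step size and the multipliers at a common rate attains this bound. In the linearly convergent case of Corollary 2, we have not determined whether $\log\kappa$ must multiply $\log(1/\epsilon)$.

## APPENDIX

Put $F_k=f_k+g-\langle c_k,\cdot\rangle$. Each $\partial F_k$ is $\lambda$-strongly monotone. Define

$$d_t=u_t-u_{t-1},\qquad q_t=u_t-\theta u_{t-1}.$$

The tuples $u_t$, $d_t$ and $q_t$ have mean zero. The multiplier update and the optimality condition of (2) give

$$z_t=x_t-\tau_tq_t,\qquad e_t+u_{t,k}\in\partial F_k(z_{t,k}).\tag{6}$$

For every $p$ we have $p-\nabla f(x[p])\in\partial g(x[p])$, and therefore

$$p+h_k(x[p])-c_k\in\partial F_k(x[p]).\tag{7}$$

In particular, $p_0\in\partial F_k(x_0)$ for every $k$.

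### A.1 PROOF OF LEMMA 1

Let $v=e_1+u_1$. Since $u_0=0$, we have $\|v\|=W_1$ and $z_1-x_0=-\tau_1v$. Strong monotonicity gives

$$\langle v-p_0,-\tau_1v\rangle\ge\lambda\tau_1^2\|v\|^2,$$

so $(1+\lambda\tau_1)W_1\le\|p_0\|$.

Now let $t\ge1$. The definitions give

$$q_{t+1}=d_{t+1}+(1-\theta)u_t,\qquad q_t=\theta d_t+(1-\theta)u_t.$$

Hence $q_{t+1}-q_t/\theta=d_{t+1}-d_t-\alpha u_t$. Since $\tau_t=\tau_{t+1}/\theta$, equation (6) yields

$$z_{t+1}-z_t=-\tau_{t+1}\big(e_{t+1}+d_{t+1}-d_t-\alpha u_t\big).$$

The corresponding subgradients in (6) differ by $(e_{t+1}-e_t)+d_{t+1}$. By monotonicity and orthogonality,

$$\langle e_{t+1}-e_t,e_{t+1}\rangle+\langle d_{t+1},d_{t+1}-d_t-\alpha u_t\rangle\le0.$$

The Cauchy-Schwarz inequality then gives

$$W_{t+1}^2\le W_tW_{t+1}+\alpha\langle d_{t+1},u_t\rangle.$$

The second recursion follows from $\|d_{t+1}\|\le W_{t+1}$. The first follows from $2W_tW_{t+1}\le W_t^2+W_{t+1}^2$ and $2\langle d_{t+1},u_t\rangle\le\|u_{t+1}\|^2-\|u_t\|^2$. ∎

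### A.2 PROOF OF LEMMA 2

Let $U=Nr/5$. We have $W_1\le r/4$ and $\alpha=1/(N(N-1))\le2/N^2$. By Lemma 1, whenever $\|u_t\|\le U$,

$$W_t^2\le W_1^2+\alpha U^2\le\frac{r^2}{16}+\frac{2r^2}{25}\le\Big(\frac{2r}5\Big)^2.\tag{8}$$

We prove $\|u_t\|\le U$ by induction. For $t=1$, we have $\|u_1\|\le W_1\le r/4\le U$. Suppose the bound holds at $t$. Then (8) and the second recursion of Lemma 1 give

$$W_{t+1}\le\frac{2r}5+\frac{2r}{5N}\le\frac{3r}5,\qquad\|q_{t+1}\|\le W_{t+1}+\frac UN\le\frac{4r}5.$$

In particular $\|e_{t+1}\|\le r$. The tuple $\tilde u=h(x[e_{t+1}])-c$ therefore has norm at most $\Omega$, and it has mean zero.

Apply strong monotonicity to (6) at time $t+1$ and (7) at $p=e_{t+1}$. The subgradients differ by $u_{t+1}-\tilde u$, which is orthogonal to $x_{t+1}-x[e_{t+1}]$. Thus

$$\lambda\|z_{t+1}-x[e_{t+1}]\|^2\le\tau_{t+1}\langle\tilde u-u_{t+1},q_{t+1}\rangle.\tag{9}$$

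The left side is nonnegative, so $\langle u_{t+1},q_{t+1}\rangle\le4\Omega r/5$. Using $\theta u_t=u_{t+1}-q_{t+1}$, we obtain

$$\|u_{t+1}\|^2\le\theta^2\|u_t\|^2+2\langle u_{t+1},q_{t+1}\rangle\le U^2-\frac{U^2}N+\frac{8\Omega r}5\le U^2.$$

The last step holds because $U^2/N=Nr^2/25$ and $N\ge40\,\Omega/r$. This completes the induction, and (8) now bounds $\|e_t\|$.

Finally, the right side of (9) is at most

$$\tau_{t+1}\Big(\frac{Nr}{40}+\frac{Nr}5\Big)\frac{4r}5\le\frac{N\tau_{t+1}r^2}5.$$

Since $x_{t+1}$ is the mean of $z_{t+1}$, the distance bound follows. ∎

### A.3 PROOF OF THEOREM 1

Since $x_0=x[p_0]$ and $1+\lambda\tau_1=4$, Lemma 2 applies with $\Omega=\omega(r)$. By (4), $N\theta^{T-1}\le1/(3600\kappa^2)$. Hence

$$\|x_T-x[e_T]\|\le\frac r{60L}.$$

The map $x\mapsto\operatorname{prox}_{g/L}\big(x-(\nabla f(x)-e_T)/L\big)$ is 2-Lipschitz. It fixes $x[e_T]$ and sends $x_T$ to $x^+$, so $\|x^+-x_T\|\le r/(20L)$. By (3),

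$$\|p^+\|\le\|e_T\|+2L\|x^+-x_T\|\le\frac{2r}5+\frac r{10}=\frac r2.$$

Next let $x=x[p]$ and $x'=x[p']$. Centering a tuple does not increase its norm. Co-coercivity of each $\nabla f_k$ and strong convexity of $g$ give

$$\begin{aligned}\|h(x)-h(x')\|^2&\le L\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\\&\le L\big(\langle p-p',x-x'\rangle-\lambda\|x-x'\|^2\big)\le\frac\kappa4\|p-p'\|^2.\end{aligned}$$

Thus $\omega(r)\le\sqrt\kappa\,r$.

Stage $i$ stops with $N\le\max\{2,80\,\omega(r_i)/r_i\}=O(\kappa)$. Each of its sweeps costs $O(N\log2\kappa)$ rounds, and the values of $N$ increase geometrically. Summing over sweeps and stages proves the bound. ∎

### A.4 PROOFS OF THE COROLLARIES

**Corollary 1.** Take $r_0=G$ and use $\omega\le2G$. The sum in Theorem 1 is then $O(G/\epsilon)$. For Lipschitz losses and a balanced partition, $\|\nabla f_k\|\le RL_\phi$. ∎

**Corollary 2.** Condition (5) gives $\omega(r)\le2G+2Br$, and the round bound follows from Theorem 1.

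In the commuting case, the Jacobian of $p\mapsto\nabla f_k(x[p])$ is $Z_k=\nabla^2f_k\,(\nabla^2f+\lambda I)^{-1}$, evaluated at $x[p]$. The $Z_k$ are symmetric and positive semidefinite, with $\frac1K\sum_kZ_k\preceq I$. Hence $Z_k\preceq KI$ and $\frac1K\sum_kZ_k^2\preceq KI$. So $p\mapsto h(x[p])$ is $\sqrt K$-Lipschitz, and we take $h^\circ=h(x[0])$. ∎

**Corollary 3.** For (a), choose $s_k\in\partial f_k(x_0)$ with $-s_1\in\partial g(x_0)$, and let $\bar s$ be their mean. Set $c_k=s_k-\bar s$ and $p_0=\bar s-s_1$. Then $\|p_0\|\le G$ and $p_0\in\partial F_k(x_0)$ for all $k$.

For any $p$, the subdifferential sum rule provides $s_k'\in\partial f_k(x[p])$ with $p-\bar s'\in\partial g(x[p])$. Thus (7) holds with $s_k'-\bar s'$ in place of $h_k(x[p])$. The proofs of Lemmas 1 and 2 now apply with $r=\epsilon$ and $\Omega=2G$. They give $\|e_t\|\le\epsilon$ and $\|x_t-x[e_t]\|^2\le64\,\theta^{t-1}G^2/\lambda^2$, as required.

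For (b), add $\frac\lambda2\|x\|^2$ to $g$ with $\lambda=\epsilon/(2D)$, and replace $L$ by $\max\{L,\lambda\}$. Corollary 1 yields $x$ and $s\in\partial\mathcal P(x)$ with $\|s+\lambda x\|\le\epsilon/2$. Let $x^\star$ be a minimizer of norm at most $D$. Since $\langle s,x-x^\star\rangle\ge0$,

$$\|s\|\le\|s+\lambda(x-x^\star)\|\le\epsilon/2+\lambda D=\epsilon.\qquad∎$$

**Corollary 4.** All the inclusions involved are maximal and strongly monotone, so they have unique solutions. Lemmas 1 and 2 use only (6), (7) and strong monotonicity. The analysis of (3) uses only Lipschitz continuity and nonexpansiveness of the resolvent.

In the round bound, co-coercivity served only to show $N=O(\kappa)$. This still holds, because $x[\cdot]$ is $(1/\lambda)$-Lipschitz and $h$ is $L$-Lipschitz, so that $\omega(r)\le2\kappa r$. ∎

### A.5 PROOF OF THEOREM 2

In this proof, the subscripts $j$ and $m$ on a vector denote coordinates.

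**The instance.** Set

$$\beta=\frac G{20\epsilon}\ge2,\qquad\rho=1-\frac1\beta,\qquad\Gamma=\frac G2,\qquad m=1+\Big\lfloor\frac\beta2\ln\frac\kappa{400\beta^2}\Big\rfloor.$$

We work in $\mathbb R^m$ and show that $m-1$ rounds are necessary.

Let $M=I-\rho S$, where $S$ is the lower shift matrix. Its singular values lie in $[1/\beta,2]$. Let $b=(b_1,0,\dots,0)$ with $b_1=\Gamma/(8\lambda\beta^{3/2})$, and put $\xi(x)=Mx-b$.

Let $\psi$ be the Huber function whose derivative at $z$ is $Lz/4$ clipped to $[-\Gamma,\Gamma]$. For $s$ uniform on $\{\pm1\}^m$, define $\Psi(v)=\mathbb E\,\psi(\langle s,v\rangle)$. Let $\Pi_k$ be the projection onto the coordinates with the same parity as $k$, and set

$$f_k(x)=\Psi(\Pi_k\xi(x)).$$

This has the form (1), with one data point $M^\top\Pi_ks$ on machine $k$ for each sign vector $s$. Since $\mathbb E\,ss^\top=I$, the function $\Psi$ is $(L/4)$-smooth, so $f_k$ is $L$-smooth.

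We need three facts about $\nabla\Psi(v)=\mathbb E[s\,\psi'(\langle s,v\rangle)]$.

(i) We have $\|\nabla\Psi(v)\|\le\Gamma$, because $\mathbb E|\langle s,a\rangle|\le1$ for every unit vector $a$.

(ii) If $v_j=0$, then $(\nabla\Psi(v))_j=0$, because $s_j$ is independent of $\langle s,v\rangle$.

(iii) If $\|v\|\ge35\Gamma/L$, then $\|\nabla\Psi(v)\|\ge\Gamma/2$.

To prove (iii), let $Z=\langle s,v\rangle$. Hölder's inequality and $\mathbb EZ^4\le3\|v\|^4$ give $\mathbb E|Z|\ge\|v\|/\sqrt3$. Also $z\psi'(z)=\min\{Lz^2/4,\Gamma|z|\}\ge\Gamma|z|-\Gamma^2/L$. Therefore

$$\|\nabla\Psi(v)\|\ge\frac{\mathbb E[Z\psi'(Z)]}{\|v\|}\ge\Gamma\Big(\frac1{\sqrt3}-\frac1{35}\Big)\ge\frac\Gamma2.$$

**The messages.** Put $w(x)=\nabla\Psi(\Pi_1\xi(x))+\nabla\Psi(\Pi_2\xi(x))$. By (ii), the two terms have disjoint supports. Hence

$$\nabla f_k=M^\top\Pi_kw,\qquad\nabla f=\tfrac12M^\top w,\qquad h_k=M^\top(\Pi_k-\tfrac12I)w.$$

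By (i), $\|h_k\|\le\|w\|\le\sqrt2\,\Gamma\le G$. For $x=x[p]$ and $x'=x[p']$,

$$\|h(x)-h(x')\|\le\|w(x)-w(x')\|\le2\beta\|\nabla f(x)-\nabla f(x')\|\le2\beta\|p-p'\|.$$

The last step uses $p-p'=\nabla f(x)-\nabla f(x')+\lambda(x-x')$ and monotonicity of $\nabla f$. Since $2\beta=G/(10\epsilon)$, this proves the Lipschitz claim.

**A small residual requires the last coordinate.** The point $\hat x=M^{-1}b$ has coordinates $\hat x_j=\rho^{j-1}b_1$ and satisfies $\nabla f(\hat x)=0$. Since $\sum_{j\ge0}\rho^{2j}\le\beta$, we have $\lambda\|\hat x\|\le\Gamma/(8\beta)$.

Suppose that $x_m=0$, and write $\xi=\xi(x)$. The last coordinate of $x-\hat x=M^{-1}\xi$ gives

$$\rho^{m-1}b_1=\Big|\sum_{j=1}^m\rho^{m-j}\xi_j\Big|\le\sqrt\beta\,\|\xi\|.$$

Since $\beta\ge2$, we have $\rho^{m-1}\ge e^{-2(m-1)/\beta}\ge400\beta^2/\kappa$. It follows that $\|\xi\|\ge50\Gamma/L$. One of $\Pi_1\xi$ and $\Pi_2\xi$ then has norm at least $35\Gamma/L$. By (iii), $\|w(x)\|\ge\Gamma/2$, and so $\|\nabla f(x)\|\ge\Gamma/(4\beta)$.

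Because $\langle\nabla f(x),x-\hat x\rangle\ge0$, we conclude that

$$\|\nabla\mathcal P(x)\|\ge\|\nabla f(x)+\lambda(x-\hat x)\|-\lambda\|\hat x\|\ge\frac\Gamma{4\beta}-\frac\Gamma{8\beta}=\frac{5\epsilon}4>\epsilon.$$

**Each round reveals at most one coordinate.** Let $V_j$ be the space of vectors supported on the first $j$ coordinates. If $x\in V_j$, then $\xi(x)\in V_{j+1}$. If also $j\equiv k\pmod2$, then $\Pi_k\xi(x)\in V_j$. By (ii) and $M^\top V_j\subseteq V_j$, this gives $\nabla\mathcal F_k(x)\in V_j$.

For such $j$, machine $k$ cannot leave $V_j$ by local computation. Indeed, any Hessian of $\mathcal F_k$ at a point of $V_j$ preserves $V_j$, as do its diagonal shifts and their inverses. Moreover, for $v\in V_j$, the equation $\nu_1x+\nu_2\nabla\mathcal F_k(x)=v$ is the optimality condition of a strongly convex function. The minimizer of that function over $V_j$ has a gradient that lies in $V_j$ and is orthogonal to $V_j$. It is therefore the unique solution of the equation.

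Consequently, if all stored vectors lie in $V_j$ before a phase of local computation, they all lie in $V_{j+1}$ after it, whatever the parity of the machine. After $T$ rounds and a final local phase, the output lies in $V_{T+1}$. A residual at most $\epsilon$ requires $x_m\ne0$, and hence $T\ge m-1$. ∎
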